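# Divide-and-Conquer Learning with Nyström on Arbitrary Partitions: Optimal Rate and Number of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regularized least squares (KRLS) can be scaled up by averaging Nyström estimators fitted on separate blocks of data. The known guarantees for this approach need a random partition and a limited number of blocks. We propose Merge-NY, which removes both requirements while each processor still chooses its own centers and sends one message. With $N$ samples, regularity $r\in[1/2,1]$ and capacity $\gamma\in(0,1]$, it attains the optimal rate $N^{-2r/(2r+\gamma)}$ for every number of blocks. Up to logarithms, a message contains $N^{\gamma/(2r+\gamma)}$ centers if the partition is random, and $N^{\gamma/(1+\gamma)}$ if it depends arbitrarily on the inputs. Neither exponent can be lowered in general. For arbitrary partitions, we also determine the minimax risk for every budget of centers, up to logarithms.

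## Introduction

KRLS is statistically optimal in nonparametric regression (Caponnetto and De Vito 2007), but a direct solution takes cubic time and quadratic memory. Three remedies are common: (1) Nyström approximation restricts the solution to the span of $m$ centers (Rudi, Camoriano, and Rosasco 2015); (2) preconditioned iterations replace the direct solver (Rudi, Carratino, and Rosasco 2017); (3) divide-and-conquer averages the solutions of $p$ small problems (Zhang, Duchi, and Wainwright 2015).

DC-NY (Yin et al. 2020) combines all three. Its main theorem gives the optimal rate for a random partition into $p\le N^{\frac{2r-1}{2r+\gamma}}$ equal blocks, each with $m\gtrsim N^{\frac1{2r+\gamma}}$ centers. Randomness of the partition is essential for averaging. For example, if two blocks have orthogonal features, averaging halves both local fits.

In this paper, we replace the average by a merge of small local summaries. The optimal rate then holds for any number of blocks, of any sizes, even if an adversary forms them after seeing all the inputs. We also prove a matching lower bound on the number of centers, valid for methods with unlimited computation and unlimited numerical side information.

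The next section reviews related work. We then describe the algorithm, give its theoretical assessment, and conclude. All proofs are in the Appendix.

**Table 1:** Sufficient conditions for the optimal rate, and costs per processor for equal blocks. Logarithms are omitted, as is an arbitrarily small loss in the exponent of $p$ in the first row.

| Algorithm | Partition | Time | Space | $p$ | $m$ |
|---|---|---|---|---|---|
| DC-KRLS (Lin and Cevher 2020) | random | $N^3/p^3$ | $N^2/p^2$ | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ | $N/p$ |
| DC-NY (Yin et al. 2020) | random | $\frac{Nm}p+m^3$ | $\frac{Nm}p$ | $N^{\frac{2r-1}{2r+\gamma}}$ | $N^{\frac1{2r+\gamma}}$ |
| DKRR-NY-PCG (Yin et al. 2021) | random | $\frac{Nm}p+m^3$ | $\frac{Nm}p$ | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ | $N^{\frac1{2r+\gamma}}$ |
| **Merge-NY (this paper)** | random | $\frac{Nm^2}p+m^3$ | $m^2$ | any | $N^{\frac\gamma{2r+\gamma}}$ |
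| **Merge-NY (this paper)** | arbitrary | $\frac{Nm^2}p+m^3$ | $m^2$ | any | $N^{\frac\gamma{1+\gamma}}$ |

## Related Work

Lin and Cevher (2020) and Yin et al. (2021) allow more blocks than the theorem for DC-NY does (Table 1). Li, Liu, and Wang (2023) share the centers among the processors, use fewer of them, and cover targets outside the kernel space. Lin, Wang, and Zhou (2020) add rounds of communication. All these results restrict $p$ and use identically distributed blocks. Tandon et al. (2016) and Carratino et al. (2021) use input-dependent partitions, but the learner designs them.

If all processors use common features, their sufficient statistics can be added for any partition (see, e.g., Alsulaimawi 2026). About $N^{\gamma/(2r+\gamma)}$ common centers suffice when they are sampled by ridge leverage scores (Alaoui and Mahoney 2015; Rudi, Camoriano, and Rosasco 2015). However, those centers must first be collected and sent back to the processors. Like DC-NY, we allow no return trip. Moreno-Muñoz, Artés-Rodríguez, and Álvarez (2020) merge sparse Gaussian processes with private centers, but we know of no minimax rate for that method.

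The closest algorithm is DISQUEAK (Calandriello, Lazaric, and Valko 2017), which approximates a kernel matrix from arbitrarily partitioned inputs. We take from it the merge tree and thinning with decreasing probabilities. The tail-based ridge and the preservation of projection costs come from Cohen, Musco, and Musco (2017). Using a fitted model as a control variate is familiar from Johnson and Zhang (2013). Lower bounds under restricted kernel access go back to Cesa-Bianchi, Mansour, and Shamir (2015). Our contributions are a way to carry the labels through the tree at the optimal rate, and the sharp trade-off between risk and centers.

## Statistical and Computational Trade-offs in KRLS

Let $(x_i,y_i)_{i=1}^N$ be independent draws from $\rho$, and let $\mathcal H$ be a separable reproducing kernel Hilbert space whose measurable kernel is normalized so that $K(x,x)\le1$. We study the excess risk

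$$\mathcal R(f)=\mathcal E(f)-\inf_{g\in\mathcal H}\mathcal E(g),\qquad \mathcal E(f)=\int(f(x)-y)^2d\rho. \tag{1}$$

Write $\phi_i=K(x_i,\cdot)$, $(\psi\otimes\phi)f=\langle\phi,f\rangle\psi$ and $\|f\|_T^2=\langle f,Tf\rangle$. A scalar added to an operator is a multiple of the identity. For $G\succeq0$, let $\operatorname{tail}_k(G)$ be the sum of all but its $k$ largest eigenvalues. It equals the minimum of $\operatorname{tr}G(I-\Pi)$ over orthogonal projections of rank at most $k$.

### Kernel Regularized Least Squares (KRLS)

KRLS solves

$$\Big(\sum_i\phi_i\otimes\phi_i+\lambda N\Big)f=\sum_iy_i\phi_i. \tag{2}$$

The two factors of $\phi_i\otimes\phi_i$ play different roles. The right factor evaluates $f$, so errors in it cause bias. The left factor acts as an instrumental variable: for any label-independent $\psi_i$, the sum $\sum_i(y_i-f(x_i))\psi_i$ is centered at the regression function. We therefore compress the left factor by Nyström projection and the right factor by unbiased sampling.

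### Divide-and-Conquer KRLS with Merged Nyström Summaries

The nonempty blocks are the leaves of a tree with root $o$. Every root-to-leaf path has at most $h=1+2\lceil\log_2N\rceil$ nodes. This includes the star used by DC-NY and balanced binary trees. Let $I_v$ be the set of indices below node $v$, and $n_v=|I_v|$.

The partition is **random** if the blocks and the tree are independent of the data. It is **arbitrary** if they may depend on all the inputs, but are independent of the labels given the inputs.

Given $N^{-1/(1+\gamma)}\le\mu\le\lambda\le1$, set

$$\epsilon=\frac1{10h},\qquad k=\lceil h^3\mu^{-\gamma}\rceil,\qquad\beta=h^7,\qquad\omega=(\lambda/\mu)^\gamma. \tag{3}$$

Each node performs three steps, using fresh randomness. Inputs with $\phi_i=0$ contribute nothing and are never selected.

**Dictionary.** The node starts from a weighted list of inputs, with operator $G_v=\sum_i\alpha_i\phi_i\otimes\phi_i$. At a leaf, the list is the block with unit weights. Otherwise it is the union of the children's dictionaries. Put

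$$a_v=\frac{\operatorname{tail}_k(G_v)}k+\frac{\mu n_v}{h^3},\qquad \ell_i=\alpha_i\|\phi_i\|^2_{(G_v+a_v)^{-1}},\qquad L=\sum_i\ell_i\le2k. \tag{4}$$

Draw $m_1=\lceil6k\epsilon^{-2}\log(4N)\rceil$ indices independently with probabilities $\ell_i/L$. Give each draw the weight $\alpha_iL/(m_1\ell_i)$, and call the resulting operator $\tilde G_v$. Repeat until

$$-\epsilon(G_v+a_v)\preceq\tilde G_v-G_v\preceq\epsilon(G_v+a_v). \tag{5}$$

The accepted list is the dictionary of $v$ (empty if $G_v=0$). Let $P_v$ be the orthogonal projection onto its span, and put

$$\bar a_v=a_v+\sum_{u\in\mathrm{ch}(v)}\bar a_u,\qquad\Lambda_v=\mu n_v+\bar a_v/\epsilon^2, \tag{6}$$

where $\mathrm{ch}(v)$ is the set of children.

**Local equation.** Separately from the dictionary, each $i\in I_v$ has an instrument $\psi_i^v$, a probability $q_i^v$ and a weight $w_i^v$. The superscript $v-$ refers to the child containing $i$. At a leaf, $\psi_i^{v-}=\phi_i$ and $q_i^{v-}=w_i^{v-}=1$. Set $\psi_i^v=P_v\psi_i^{v-}$ and

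$$A_v^-=\sum_{i\in I_v}w_i^{v-}\psi_i^v\otimes\phi_i,\qquad b_v^-=P_v\sum_{u\in\mathrm{ch}(v)}b_u,\qquad g_v=(A_v^-+\Lambda_v)^{-1}b_v^-. \tag{7}$$

At a leaf, use $b_v^-=P_v\sum_{i\in I_v}y_i\phi_i$.

**Thinning.** Let $q_i^v=\min\{q_i^{v-},\beta\hat\tau_i^v\}$, where

$$\hat\tau_i^v=\|\phi_i\|^2_{(G_v+\Lambda_v)^{-1}}+\|\psi_i^v\|^2_{(G_v+\Lambda_v)^{-1}}+\omega\|\psi_i^v\|^2_{(G_v+\Lambda_v+\lambda N)^{-1}}. \tag{8}$$

Each index with $w_i^{v-}\ne0$ survives independently with probability $q_i^v/q_i^{v-}$. Survivors get $w_i^v=1/q_i^v$, and all other indices get $w_i^v=0$. The right-hand side is then reset so that $g_v$ remains the solution:

$$A_v=\sum_{i\in I_v}w_i^v\psi_i^v\otimes\phi_i,\qquad b_v=b_v^-+(A_v-A_v^-)g_v. \tag{9}$$

The quantities $\psi_i^v$ and $q_i^v$ are defined for all $i\in I_v$, but are computed only when $w_i^{v-}\neq0$.

> **Algorithm 1: Merge-NY**
>
> **Input:** the blocks, the tree, $\lambda,\mu,\gamma$, and a budget $m$.
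>
> 1. From the leaves to the root, perform the three steps at every node.
> 2. Each non-root node sends its parent the weighted dictionary, $n_v$, $\bar a_v$, $b_v$, and $(x_i,q_i^v,\psi_i^v)$ for each survivor. The vectors $b_v$ and $\psi_i^v$ are sent as coefficients on the dictionary.
> 3. If a message would contain more than $m$ inputs, or a linear system is singular, output $\hat f=0$.
> 4. Otherwise output the function $\hat f$ obtained by clipping to $[-\sqrt N,\sqrt N]$ the values of
> $$\tilde f=(A_o+\Lambda_o+\lambda N)^{-1}b_o. \tag{10}$$

Every transmitted input counts as a center. Since $\tilde f$ lies in the span of the root's dictionary, prediction involves no other processor.

## Theoretical Assessments

We use four assumptions.

**Assumption 1.** The risk $\mathcal E$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$.

**Assumption 2.** The noise $z=y-f_{\mathcal H}(x)$ satisfies $\mathbb E[z\mid x]=0$ and $\mathbb E[z^2\mid x]\le\sigma^2$.

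Yin et al. (2020) bound all moments of the noise but do not state the centering. Centering follows from Assumption 1 whenever $\mathcal H$ is dense in $L^2(\rho_X)$, as it is for the Gaussian kernel. It is also part of the setting of Lin and Cevher (2020).

**Assumption 3.** For $C=\mathbb E[K_x\otimes K_x]$, some $\gamma\in(0,1]$ and all $t>0$, we have $\mathcal N(t):=\operatorname{tr}C(C+t)^{-1}\le Qt^{-\gamma}$.

This capacity condition always holds with $\gamma=1$.

**Assumption 4.** For some $r\in[1/2,1]$, we have $f_{\mathcal H}=C^{r-1/2}g$ with $\|g\|\le R$.

This is the usual regularity condition. Below, $c$, $c_1$ and $n_0$ depend only on $r,\gamma,Q,R,\sigma$, and $c$ may change from line to line.

**Theorem 1.** *Under Assumptions 1–4, let $N\ge n_0$ and $\lambda=N^{-\frac1{2r+\gamma}}$. Consider any number $p\le N$ of blocks, of any sizes, and suppose that either*

*(a) the partition is arbitrary, $\mu=N^{-\frac1{1+\gamma}}$ and $m\ge c_1N^{\frac\gamma{1+\gamma}}\log^{10}N$; or*

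*(b) the partition is random, $\mu=\lambda$ and $m\ge c_1N^{\frac\gamma{2r+\gamma}}\log^{10}N$.*

*Then Merge-NY satisfies*

$$\mathbb E[\mathcal E(\hat f)]-\mathcal E(f_{\mathcal H})\le cN^{-\frac{2r}{2r+\gamma}}. \tag{11}$$

To state the converse, define a **one-way $m$-center method** as follows. Each block selects at most $m$ of its inputs, using its own kernel matrix and labels. The prediction at $x$ is any measurable function of:

- all within-block kernel matrices, all labels and all selections;
- the kernel matrix of the selected inputs together with $x$.

Shared randomness is allowed. Thus the only restriction is that an unselected input is never compared with the test point or with another block. DC-NY and Merge-NY are both such methods.

Let $\mathcal R^*(N,m)$ be the infimum, over these methods, of the supremum of $\mathbb E\mathcal R(\hat f)$ over arbitrary partitions and over pairs $(K,\rho)$ satisfying Assumptions 1–4.

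**Theorem 2.** *Let $Q,R\ge3$ and $\sigma\ge1$, and put*

$$\Psi(N,m)=N^{-\frac{2r}{2r+\gamma}}+\big(mN^{\frac1{1+\gamma}}\big)^{-\frac{2r}{2r+\gamma}}+m^{-\frac{2r}\gamma}. \tag{12}$$

*For $N\ge n_0$ and every $m\ge1$,*

$$c^{-1}\Psi(N,m)\le\mathcal R^*(N,m)\le c\,\Psi(N,m/\log^{10}N).$$

*The lower bound needs at most two blocks. The upper bound is attained on a star, with each block sending at most $m$ inputs and $O(m)$ real numbers. Moreover, for any rule of partitioning into $p$ blocks, including a random one, every one-way $m$-center method has worst-case risk at least $c^{-1}(pm)^{-2r/\gamma}$.*

*Proof.* See the Appendix. □

**Remark 1.** *Theorem 1(b) removes the restriction on $p$ in the theorem for DC-NY and multiplies its exponent of $m$ by $\gamma$. By the last claim of Theorem 2, no smaller exponent works for bounded $p$. Theorem 1(a) also removes the randomness of the partition. Its exponent is still below that of DC-NY when $\gamma(2r+\gamma-1)<1$, and hence for every $r$ when $\gamma\le0.6$.*

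**Remark 2.** *For arbitrary partitions, Theorem 2 shows that the optimal rate requires $m\gtrsim N^{\gamma/(1+\gamma)}$, whatever the value of $r\in[1/2,1]$. For $r>1/2$, this exceeds the effective dimension $N^{\gamma/(2r+\gamma)}$ by a power of $N$. The middle term of (12) causes the gap. It dominates for $N^{\frac\gamma{2r(1+\gamma)}}\le m\le N^{\frac\gamma{1+\gamma}}$.*

### Complexity Analysis

A node holding $O(m)$ inputs works in their span. It needs $O(m^2)$ kernel evaluations and $O(m^3)$ expected time, because each trial of (5) succeeds with probability at least $1/2$.

A processor can cut its block into leaves of size at most $m$ and merge them along a binary tree. The processors then merge along a second binary tree, and the total height is at most $h$. For equal blocks, each processor uses $\tilde O(Nm^2/p+m^3)$ time and $\tilde O(m^2)$ working space, where $\tilde O$ hides logarithms.

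For a random partition with $p\ge N/m$, the time is $\tilde O(N^{3\gamma/(2r+\gamma)})$, against at least $N^{3/(2r+\gamma)}$ for DC-NY. At $r=1$ and $\gamma=1/4$, these are $N^{1/3}$ and $N^{4/3}$.

There are two costs. Messages from internal nodes carry $O(m^2)$ real numbers. Also, for small $p$ and large $\gamma$, the term $Nm^2/p$ can exceed the time of DC-NY.

### Error Decomposition

Let $T=\sum_{i=1}^N\phi_i\otimes\phi_i+\Lambda_o+\lambda N$. Let $\mathbb E_z$ denote expectation over the noise alone. The Appendix constructs a label-independent event $\Omega$, of probability $1-O(N^{-2})$, on which all sampled operators are accurate and no message exceeds the budget.

**Lemma 1.** *Let $m\ge c_1\mu^{-\gamma}\log^{10}N$. Suppose that on $\Omega$ we have $b_o-A_of_{\mathcal H}=\eta+\xi$ and $\mathbb E_z[\eta\otimes\eta]\preceq3\sigma^2T$. Then*

$$\mathbb E\mathcal R(\hat f)\le c\Big(\lambda^{2r}+\frac{\lambda^{-\gamma}}N+\frac1N\mathbb E\big[1_\Omega\|\xi\|^2_{T^{-1}}\big]\Big). \tag{13}$$

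The first two terms are the bias and variance of exact KRLS. The third is the compression error. By (9), thinning acts only on the local error $g_v-f_{\mathcal H}$, and it does so with mean zero. The compression errors of different nodes therefore add in variance, which is why $p$ is unrestricted.

## Conclusions

Optimal one-way Nyström learning needs neither a random partition nor a bound on the number of blocks. For arbitrary partitions, the critical number of centers is $N^{\gamma/(1+\gamma)}$, and (12) gives the risk below that number. The results are theoretical, and we have not optimized the logarithmic factors. Partitions that depend on the labels are not covered.

## Appendix

Throughout, $N\ge n_0$. Put

$$C_\lambda=C+\lambda,\qquad H_v=\sum_{i\in I_v}\phi_i\otimes\phi_i,\qquad T_v=H_v+\Lambda_v,$$

so that $T=T_o+\lambda N$. Write $u\le v$ if $u$ is in the subtree of $v$. Let $j_v\le h$ be the largest number of nodes on a path from $v$ down to a leaf. By (6),

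$$\sum_{u\in\mathrm{ch}(v)}\Lambda_u\le\Lambda_v,\qquad\sum_{u\in\mathrm{ch}(v)}T_u\preceq T_v.$$

### A. Preliminaries

We use three standard inequalities.

**(F1)** (Tropp 2012, Theorem 1.6.) Let $X_i$ be independent centered $n\times n$ matrices with $\|X_i\|\le B$. If $\|\sum\mathbb EX_iX_i^*\|$ and $\|\sum\mathbb EX_i^*X_i\|$ are at most $V$, then $\Pr(\|\sum X_i\|\ge t)\le2n\exp(-t^2/(2V+2Bt/3))$.

**(F2)** A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^S\le e^{2\mathbb ES}$. Hence $\Pr(S\ge2\mathbb ES+t)\le e^{-t}$.

**(F3)** (Operator Bernstein inequality; Minsker 2017; Rudi, Camoriano, and Rosasco 2015.) Let $0<t\le1$, and let $\hat C$ be the empirical covariance of $n\ge c_0t^{-1}\log(2/(t\delta))$ independent inputs, where $c_0$ is an absolute constant. With probability at least $1-\delta$, we have $\frac12(C+t)\preceq\hat C+t\preceq\frac32(C+t)$.

Assumption 4 gives $\|f_{\mathcal H}\|\le R$ and $\|f_{\mathcal H}\|^2_{C_\lambda^{-1}}\le R^2\lambda^{2r-2}$.

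If $t_j>0$ is the $j$-th eigenvalue of $C$, then $j/2\le\mathcal N(t_j)$, so $t_j\le(2Q/j)^{1/\gamma}$. Summing when $\gamma<1$, and using $\operatorname{tr}C\le1$ when $\gamma=1$, gives

$$\operatorname{tail}_j(C)\le cj^{1-1/\gamma}\qquad(j\ge1). \tag{14}$$

### B. The Dictionaries

Normalize the draws by $(G_v+a_v)^{-1/2}$ on both sides. Then (F1) applies with $n\le N$ and $B=V=2k/m_1$. It shows that each trial of (5) succeeds with probability at least $1/2$.

The next lemma is deterministic.

**Lemma 2.** *For every node $v$ and every orthogonal projection $\Pi$ of rank at most $k$:*

1. *$\frac12(H_v+t)\preceq G_v+t\preceq2(H_v+t)$ for $t\ge\bar a_v$, and $(I-P_v)H_v(I-P_v)\preceq\bar a_vI$.*
2. *$\operatorname{tail}_k(H_v)\le2k\bar a_v$, and $\Lambda_v\le201\mu n_v+200h^3k^{-1}\operatorname{tr}H_v(I-\Pi)$.*
3. *For $t\ge0$, $P_v$ has norm at most $1+\epsilon$ with respect to $\|\cdot\|_{(T_v+t)^{-1}}$. For $u\le v$ and $i\in I_u$, we have $\|\psi_i^v\|^2_{(T_v+t)^{-1}}\le2\|\psi_i^u\|^2_{(T_u+t)^{-1}}$.*
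4. *The operator $B_v$ with columns $\psi_i^v-\phi_i$, $i\in I_v$, satisfies $\|B_v\|^2\le\Lambda_v/100$ and $\|B_v\|_{\rm HS}^2\le k\Lambda_v$.*

*Proof.* (1) At an internal node, $G_v+\bar a_v=a_v+\sum_{u\in\mathrm{ch}(v)}(\tilde G_u+\bar a_u)$. By (5) and induction, both $G_v+\bar a_v$ and $\tilde G_v+\bar a_v$ lie between $(1-\epsilon)^{j_v}$ and $(1+\epsilon)^{j_v}$ times $H_v+\bar a_v$. These factors belong to $[0.9,1.2]$, which gives the first claim. The second follows because $\tilde G_v$ vanishes on the range of $I-P_v$.

(2) We first show that

$$|\operatorname{tr}(\tilde G_v-G_v)(I-\Pi)|\le\epsilon\big(\operatorname{tr}G_v(I-\Pi)+ka_v\big). \tag{15}$$

Work in a finite-dimensional space containing the ranges of $G_v$ and $\Pi$. Put $S=G_v+a_v$ and $E=S^{-1/2}(\tilde G_v-G_v)S^{-1/2}$. Then $\|E\|\le\epsilon$. Also $\operatorname{tr}E=0$, because every draw contributes exactly $L/m_1$ to $\operatorname{tr}\tilde G_vS^{-1}$. The trace in (15) therefore equals

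$$\operatorname{tr}E\big[S^{1/2}(I-\Pi)S^{1/2}-a_v\big].$$

The bracket has the same eigenvalues as $(I-\Pi)S(I-\Pi)-a_v=(I-\Pi)G_v(I-\Pi)-a_v\Pi$. Its trace norm is thus at most $\operatorname{tr}G_v(I-\Pi)+ka_v$, proving (15).

The lower side of (15) and induction give

$$\operatorname{tr}G_v(I-\Pi)+k\bar a_v\ge0.9\big(\operatorname{tr}H_v(I-\Pi)+k\bar a_v\big).$$

When $\Pi$ projects onto the top $k$ eigenvectors of $G_v$, the left side is at most $2k\bar a_v$. This proves the tail bound.

For general $\Pi$, the quantity $\operatorname{tr}G_v(I-\Pi)+k\mu n_v/h^3$ is at least $ka_v$. By (15), replacing $G_v$ with $\tilde G_v$ multiplies it by at most $1+2\epsilon$. Since $(1+2\epsilon)^h\le2$, induction gives

$$ka_v\le2\big(\operatorname{tr}H_v(I-\Pi)+k\mu n_v/h^3\big).$$

Sum this over the subtree, in which each index occurs at most $h$ times, and use (6).

(3) By (1), $\|H_v^{1/2}P_vf\|\le\|H_v^{1/2}f\|+\sqrt{\bar a_v}\|f\|$. Together with $\|P_vf\|\le\|f\|$, this gives

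$$\|P_vf\|_{T_v+t}\le\|f\|_{T_v+t}+\sqrt{\bar a_v}\|f\|\le(1+\epsilon)\|f\|_{T_v+t}.$$

Since $P_v$ is self-adjoint, the same bound holds in the dual norm. Iterate it along the path from $u$ to $v$. The operators $T_u$ increase along this path, and $(1+\epsilon)^{2h}\le2$.

(4) Let $\Phi_v$ have columns $\phi_i$, $i\in I_v$. Then

$$B_v=P_v[B_u]_{u\in\mathrm{ch}(v)}-(I-P_v)\Phi_v,$$

with the first term absent at a leaf. By (1), $\|(I-P_v)\Phi_v\|^2\le\bar a_v$. Compression does not increase eigenvalues, so

$$\|(I-P_v)\Phi_v\|_{\rm HS}^2\le k\bar a_v+\operatorname{tail}_k(H_v)\le3k\bar a_v.$$

In either norm, $\|[B_u]_u\|^2\le\sum_u\|B_u\|^2$. Induction yields $\|B_v\|\le j_v\sqrt{\bar a_v}$ and $\|B_v\|_{\rm HS}\le j_v\sqrt{3k\bar a_v}$. Finally, $h^2\bar a_v\le\Lambda_v/100$. □

### C. The Event $\Omega$ and Proof of Lemma 1

Let $\mathcal F$ be generated by the inputs, the partition, the tree and all dictionaries. The dictionaries use neither the labels nor the thinning coins. All $\psi_i^v$ and $q_i^v$ are $\mathcal F$-measurable. Given $\mathcal F$, the weights $w_i^v$ at a fixed node are independent, each distributed as $\mathrm{Bernoulli}(q_i^v)/q_i^v$.

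Let $\tau_i^v$ be (8) with $H_v$ in place of $G_v$. Lemma 2 gives $\tau_i^v/2\le\hat\tau_i^v\le2\tau_i^v$, and $\tau_i^v\le2\tau_i^u$ for $u\le v$ with $i\in I_u$. Hence

$$\min\{1,\beta\tau_i^v/4\}\le q_i^v\le2\beta\tau_i^v. \tag{16}$$

**Inputs.** Let $\Omega_0\in\mathcal F$ be the event that

$$H_o+\lambda N\succeq\tfrac N2C_\lambda,\qquad\operatorname{tr}H_oC_\lambda^{-1}\le cN\lambda^{-\gamma},\qquad\Lambda_o\le c\mu N. \tag{17}$$

It has probability $1-O(N^{-2})$ for every partition. The first two bounds follow from (F3) and from (F2) applied to $\lambda\|\phi_i\|^2_{C_\lambda^{-1}}$.

For the third, let $\Pi$ project onto the top $k$ eigenvectors of $C$. If $I_v$ is independent of the data, then (F2) gives $\operatorname{tr}H_v(I-\Pi)\le2n_v\operatorname{tail}_k(C)+4\log N$ with probability at least $1-N^{-4}$. Lemma 2(2), (14) and $h^3k^{-1/\gamma}\le\mu$ then give

$$\Lambda_v\le c(\mu n_v+h). \tag{18}$$

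This always applies at the root, where $\mu N\ge h$.

For Theorem 1(b), call $v$ *large* if $\lambda n_v\ge c_2h^3$, where $c_2$ is a sufficiently large absolute constant. In that case we add to $\Omega_0$ the bound (18) at every node, and the conclusion of (F3) with $t=\epsilon^2\lambda$ at every large node. There are at most $hN$ nodes, so the failure probability remains $O(N^{-2})$.

**Message size.** Lemma 2(2) gives $\operatorname{tr}H_vT_v^{-1}\le2k$. Lemma 2(4) then gives $\sum_i\|\psi_i^v\|^2_{T_v^{-1}}\le6k$. On $\Omega_0$, the third terms of the scores $\tau_i^v$ sum to at most

$$2\omega\Big(\operatorname{tr}H_o(H_o+\lambda N)^{-1}+\frac{k\Lambda_o}{\lambda N}\Big)\le c\omega\Big(\lambda^{-\gamma}+\frac{k\mu}\lambda\Big)\le ck.$$

Thus

$$\sum_{i\in I_v}\tau_i^v\le ck. \tag{19}$$

By (16) and (F2), with probability $1-O(N^{-2})$ every message has at most $m_1+c\beta k\le c_1\mu^{-\gamma}\log^{10}N$ inputs.

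**Sampled operators.** We require, at every node,

$$\Big\|T_v^{-1/2}\sum_{i\in I_v}(w_i-1)(\chi_i\otimes\phi_i)\,T_v^{-1/2}\Big\|\le\epsilon\quad\text{for }w\in\{w^{v-},w^v\},\ \chi\in\{\psi^v,\phi\}. \tag{20}$$

Condition on $\mathcal F$. An index sampled with probability one contributes zero. By (16), every other index has probability at least $\beta\tau_i^v/4$. Lemma 2(4) gives $\sum_i\psi_i^v\otimes\psi_i^v\preceq1.21\,T_v$. So (F1) applies on the span of the data with $B=4/\beta$ and $V=5/\beta$. Since $\beta\epsilon^2=h^5/100$, all the inequalities (20) hold with probability $1-O(N^{-2})$.

Define $\Omega$ as the intersection of $\Omega_0$, the message-size event and all the inequalities (20).

Lemma 2(4) also gives $\|T_v^{-1/2}B_v\Phi_v^*T_v^{-1/2}\|\le1/10$. For $A\in\{A_v^-,A_v\}$, the corresponding inequality in (20) therefore implies $\|T_v^{-1/2}(A-H_v)T_v^{-1/2}\|\le1/2$. Consequently, for $t\ge0$,

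$$(A+\Lambda_v+t)^{-1}=(T_v+t)^{-1/2}\,U\,(T_v+t)^{-1/2}\quad\text{with }\|U\|\le2. \tag{21}$$

In particular, no system is singular on $\Omega$.

*Proof of Lemma 1.* By Assumption 2, $\mathcal R(f)=\|f-f_{\mathcal H}\|^2_{L^2(\rho_X)}$. As $|f_{\mathcal H}|\le R\le\sqrt N$, clipping cannot increase the risk, and $\Omega^c$ contributes $O(1/N)$. On $\Omega$,

$$\tilde f-f_{\mathcal H}=T^{-1/2}UT^{-1/2}\big(\eta+\xi-(\Lambda_o+\lambda N)f_{\mathcal H}\big),$$

where $U$ does not depend on the labels. By (17), $\|C^{1/2}T^{-1/2}\|^2\le2/N$. The squared $L^2$ norms of the three terms, the first averaged over the noise, are at most

$$12\sigma^2\operatorname{tr}CT^{-1}\le\frac{24\sigma^2\mathcal N(\lambda)}N,\qquad\frac8N\|\xi\|^2_{T^{-1}},\qquad c\lambda^2\|f_{\mathcal H}\|^2_{C_\lambda^{-1}}\le c\lambda^{2r}.\qquad\square$$

### D. Proof of Theorem 1

Given $\mathcal F$ and the coins, $b_v$ and $g_v$ are linear in the labels. Let $\eta_v$ be the value of $b_v$ for labels $z_i$. For labels $f_{\mathcal H}(x_i)$, put

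$$\xi_v=b_v-A_vf_{\mathcal H},\qquad\xi_v^-=b_v^--A_v^-f_{\mathcal H},\qquad e_v=g_v-f_{\mathcal H}.$$

We apply Lemma 1 with $\eta=\eta_o$ and $\xi=\xi_o$. Write $E_v=A_v-A_v^-$. Under (20), $\|T_v^{-1/2}E_vT_v^{-1/2}\|\le2\epsilon$.

**Step 1: the noise.** By (7) and (9),

$$\eta_v=\big(I+E_v(A_v^-+\Lambda_v)^{-1}\big)P_v\sum_{u\in\mathrm{ch}(v)}\eta_u.$$

At a leaf, the sum is replaced by $\sum_iz_i\phi_i$, whose covariance is at most $\sigma^2T_v$.

On $\Omega$, the operator in front of the sum has norm at most $(1+4\epsilon)(1+\epsilon)\le e^{5\epsilon}$ with respect to $\|\cdot\|_{T_v^{-1}}$. Under $\mathbb E_z$, the children's terms are independent and centered. Induction gives

$$\mathbb E_z[\eta_v\otimes\eta_v]\preceq e^{10\epsilon j_v}\sigma^2T_v\preceq3\sigma^2T_v.$$

Since $\lambda^{2r}=\lambda^{-\gamma}/N$, it remains to prove $\mathbb E[1_\Omega\|\xi_o\|^2_{T^{-1}}]\le c\lambda^{-\gamma}$. For the rest of this section, we condition on $\mathcal F$ and assume $\Omega_0$.

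**Step 2: a deterministic bound on local errors.** With $\xi_v^-=0$ at leaves,

$$\xi_v^-=P_v\sum_{u\in\mathrm{ch}(v)}\xi_u,\qquad e_v=(A_v^-+\Lambda_v)^{-1}(\xi_v^--\Lambda_vf_{\mathcal H}),\qquad\xi_v=\xi_v^-+E_ve_v. \tag{22}$$

Let $\Omega_v$ be the event that (20) holds at all strict descendants of $v$, and holds at $v$ for $w^{v-}$. This event is determined before the thinning at $v$. On it, (21) gives

$$\|e_v\|_{T_v}\le2\|\xi_v^-\|_{T_v^{-1}}+2\Lambda_v\|f_{\mathcal H}\|_{T_v^{-1}}. \tag{23}$$

The last term is at most $2R\sqrt{\Lambda_v}$. By Cauchy–Schwarz and $\sum_uT_u\preceq T_v$, the children satisfy $\|\sum_u\xi_u\|^2_{T_v^{-1}}\le\sum_u\|\xi_u\|^2_{T_u^{-1}}$. So, if (20) holds throughout the subtree of $v$,

$$\|\xi_v\|_{T_v^{-1}}\le e^{5\epsilon}\Big(\sum_{u\in\mathrm{ch}(v)}\|\xi_u\|^2_{T_u^{-1}}\Big)^{1/2}+4\epsilon R\sqrt{\Lambda_v}.$$

By induction, this is at most $4\epsilon j_ve^{5\epsilon j_v}R\sqrt{\Lambda_v}\le R\sqrt{\Lambda_v}$.

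Define $\bar e_v=e_v$ on $\Omega_v$, and $\bar e_v=0$ elsewhere. Applying the last bound to the children and using (23), we obtain

$$\|\bar e_v\|^2_{T_v}\le25R^2\Lambda_v. \tag{24}$$

**Step 3: a martingale.** For $u\le v$, put

$$Z_u^v=\sum_{i\in I_u}(w_i^u-w_i^{u-})\,\bar e_u(x_i)\,\psi_i^v.$$

Unrolling (22) gives $\xi_o=\sum_uZ_u^o$ on $\Omega$, and $\xi_v^-=\sum_{u<v}Z_u^v$ on $\Omega_v$.

Reveal the thinning coins node by node, children first. The vectors $\psi_i^v$ are fixed, and $\bar e_u$ is known before the coins at $u$. For fixed $v$, the $Z_u^v$ are therefore martingale differences. In particular, they are orthogonal in mean square for any fixed norm $\|\cdot\|_S$.

Given the earlier coins, the $w_i^u$ are independent. Their variance is zero if $q_i^u=1$, and at most $w_i^{u-}/q_i^u$ otherwise. By (16),

$$\mathbb E\|Z_u^v\|_S^2\le\frac4\beta\,\mathbb E\sum_{i\in I_u}w_i^{u-}\,\bar e_u(x_i)^2\,\frac{\|\psi_i^v\|_S^2}{\tau_i^u}.$$

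We use this in two ways. First, $\bar e_u(x_i)^2\le\|\bar e_u\|^2_{T_u}\tau_i^u$ and $\mathbb Ew_i^{u-}=1$. With (24), this gives

$$\mathbb E\|Z_u^v\|_S^2\le\frac{c\Lambda_u}\beta\sum_{i\in I_u}\|\psi_i^v\|_S^2. \tag{25}$$

Second, $\sum_iw_i^{u-}\phi_i\otimes\phi_i\preceq2T_u$ on $\Omega_u$. So, if $\|\psi_i^v\|_S^2\le\vartheta\tau_i^u$ for all $i\in I_u$, then

$$\mathbb E\|Z_u^v\|_S^2\le\frac{8\vartheta}\beta\,\mathbb E\|\bar e_u\|^2_{T_u}. \tag{26}$$

**Step 4: arbitrary partitions.** Take $v=o$ and $S=T^{-1}$. Lemma 2(3) and the third term of the score allow $\vartheta=2/\omega$. By (24), (26) and $\sum_u\Lambda_u\le h\Lambda_o$,

$$\mathbb E[1_\Omega\|\xi_o\|^2_{T^{-1}}]\le\frac{ch\Lambda_o}{\beta\omega}\le cN\mu^{1+\gamma}\lambda^{-\gamma}=c\lambda^{-\gamma}.$$

This proves (a).

**Step 5: random partitions.** Now $\mu=\lambda$, and the root is large. At a large node $u$, the event $\Omega_0$ and Lemma 2(1) give

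$$\tfrac12n_uC_\lambda\preceq T_u\preceq cn_uC_\lambda,\qquad\|(I-P_u)C(I-P_u)\|\le\frac{2\bar a_u}{n_u}+\epsilon^2\lambda\le c\epsilon^2\lambda.$$

As in Lemma 2(3), $P_u$ then has norm at most $1+c\epsilon$ with respect to $\|\cdot\|_{C_\lambda^{-1}}$. Ancestors of large nodes are large, and $(1+c\epsilon)^{2h}$ is bounded. Hence, for large $u\le v$ and $i\in I_u$,

$$\|\psi_i^v\|^2_{T_v^{-1}}\le\frac c{n_v}\|\psi_i^u\|^2_{C_\lambda^{-1}}\le c\,\frac{n_u}{n_v}\,\tau_i^u. \tag{27}$$

Define the finite quantity

$$Y=\max_{v\text{ large}}\ \sum_{u\le v}\mathbb E\|Z_u^v\|^2_{T_v^{-1}}.$$

For large $u$, (23) and orthogonality give

$$\mathbb E\|\bar e_u\|^2_{T_u}\le8Y+cn_u\lambda^{2r}\le8Y+c\lambda^{-\gamma}.$$

Fix a large $v$. By (26), (27) and $\sum_{u\le v}n_u\le hn_v$, the large nodes $u\le v$ contribute at most $ch(Y+\lambda^{-\gamma})/\beta$ to its sum.

The other nodes have $\Lambda_u\le ch^3$ by (18). By (25) and (19), they contribute at most $ch^4k/\beta\le c\lambda^{-\gamma}$. Therefore

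$$Y\le c\lambda^{-\gamma}+ch^{-6}(Y+\lambda^{-\gamma}).$$

For $N\ge n_0$, this gives $Y\le c\lambda^{-\gamma}$. Since $T\succeq T_o$, (b) follows. □

### E. Upper Bound in Theorem 2

Put $M=\min\{m/(c_1\log^{10}N),\,N^{\gamma/(1+\gamma)}\}$. If $M<1$, the zero estimator suffices. Otherwise take

$$\mu=M^{-1/\gamma},\qquad\lambda=\max\Big\{\mu,\ \big(MN^{\frac1{1+\gamma}}\big)^{-\frac1{2r+\gamma}}\Big\},\qquad k_0=\big\lceil N^{\frac\gamma{1+\gamma}}\big\rceil.$$

Run Algorithm 1 on a star, with two changes. First, the root does not thin. Second, each leaf uses an exact local KRLS fit in (9) and samples slightly more:

$$\Gamma_v=\frac{\operatorname{tail}_{k_0}(H_v)}{k_0}+n_vN^{-\frac1{1+\gamma}},\qquad g_v=(H_v+\Gamma_v)^{-1}\sum_{i\in I_v}y_i\phi_i,$$

$$\ell_i'=\|\phi_i\|^2_{(H_v+\Gamma_v)^{-1}},\qquad q_i^v=\min\big\{1,\ \beta(\hat\tau_i^v+M\ell_i'/k_0)\big\}.$$

The root can recompute $\psi_i^v=P_v\phi_i$ from the centers, so a message needs only $O(m)$ real numbers.

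The lower bound in (16) still holds. Since $\sum_{i\in I_v}\ell_i'\le2k_0$, the expected size of a message increases by at most $2\beta M\le2\beta k$. Thus the construction of $\Omega$ and Lemma 1 remain valid, with $c_1$ chosen large enough.

With $e_v=g_v-f_{\mathcal H}$ for the actual labels, we have $b_o-A_of_{\mathcal H}=\eta+\xi$, where

$$\eta=\sum_iz_i\psi_i^o,\qquad\xi=\sum_{v\text{ leaf}}\ \sum_{i\in I_v}(w_i^v-1)e_v(x_i)\psi_i^o.$$

The covariance of $\eta$ is at most $1.21\sigma^2T$.

Let $e_v^0=-\Gamma_v(H_v+\Gamma_v)^{-1}f_{\mathcal H}$. The bias–variance decomposition of the local fit gives

$$\mathbb E_ze_v(x_i)^2\le\sigma^2\ell_i'+e_v^0(x_i)^2,\qquad\sum_{i\in I_v}e_v^0(x_i)^2\le R^2\Gamma_v.$$

Given $\mathcal F$ and the labels, the terms of $\xi$ are independent and centered. They vanish when $q_i^v=1$. When $q_i^v<1$,

$$\frac{\ell_i'}{q_i^v}\le\frac{k_0}{\beta M},\qquad\frac{\|\psi_i^o\|^2_{T^{-1}}}{q_i^v}\le\frac4{\beta\omega}.$$

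On $\Omega_0$, (19) gives $\sum_i\|\psi_i^o\|^2_{T^{-1}}\le ck/\omega\le ch^3\lambda^{-\gamma}$. Hence

$$\mathbb E[1_\Omega\|\xi\|^2_{T^{-1}}]\le\frac{ck_0\lambda^{-\gamma}}M+\frac c\omega\,\mathbb E\sum_{v\text{ leaf}}\Gamma_v.$$

Bound every $\operatorname{tail}_{k_0}(H_v)$ using the projection onto the top $k_0$ eigenvectors of $C$. By (14), $\mathbb E\sum_v\Gamma_v\le cNk_0^{-1/\gamma}+k_0\le ck_0$. Since $\omega=M\lambda^\gamma$ and $M\le k_0$, Lemma 1 gives

$$\mathbb E\mathcal R(\hat f)\le c\Big(\lambda^{2r}+\frac{\lambda^{-\gamma}}{MN^{1/(1+\gamma)}}\Big)\le c\lambda^{2r}\le c\,\Psi(N,m/\log^{10}N).\qquad\square$$

### F. Lower Bounds in Theorem 2

All examples have standard Gaussian noise. Put $s=r-1/2$. We use the fact that at most $D$ eigenvalues of size at most $D^{-1/\gamma}$ contribute at most $D\min\{1,D^{-1/\gamma}/t\}\le t^{-\gamma}$ to $\mathcal N(t)$.

**The first and third terms of (12).** Take the uniform distribution on $D$ points, with $K(x,x')=D^{1-1/\gamma}1\{x=x'\}$. Then $C=D^{-1/\gamma}I$. Every function with values $\pm D^{-r/\gamma}$ satisfies the assumptions with $Q=R=1$.

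Let $D=\lceil N^{\gamma/(2r+\gamma)}\rceil$. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $2$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), any estimator misses a constant expected fraction of the signs for some sign vector. This gives the first term.

Next let $D=4pm$, with half the signs positive. All unselected test points produce the same kernel values, so they receive the same prediction. At least $D/4$ points of each sign are unselected. The risk is therefore at least $\frac12D^{-2r/\gamma}$. This proves the last claim of the theorem and, with $p=1$, the third term.

**The middle term.** Put

$$d=\Big\lceil\big(mN^{\frac1{1+\gamma}}\big)^{\frac\gamma{2r+\gamma}}\Big\rceil.$$

We may assume $d\le m\le N^{\gamma/(1+\gamma)}$, since otherwise another term of (12) dominates. We must prove a lower bound of order $d^{-2r/\gamma}$. Note that $d$ is at least a fixed positive power of $N$.

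Let $J=\lceil N^{\gamma/(1+\gamma)}/d\rceil$ and $D=dJ$. Then $N^{\gamma/(1+\gamma)}\le D\le2N^{\gamma/(1+\gamma)}$.

*Construction.* The input space consists of a point $0$ of mass $1/2$, and $D$ cells $x=(j,l)$, with $j\le d$ and $l\le J$, of mass $1/(2D)$ each. On the cells, set

$$K(x,x')=\tfrac12d^{1-1/\gamma}1\{j=j'\}+\tfrac12D^{1-1/\gamma}1\{x=x'\}.$$

Draw independent variables $\theta_j\sim N(0,\sigma_\theta^2)$ and $\zeta_x\sim N(0,\sigma_\zeta^2)$, where

$$\sigma_\theta^2=d^{-2r/\gamma}/16,\qquad\sigma_\zeta^2=D^{-1/\gamma}/16.$$

Let $f_\theta$ and $f_\zeta$ be the elements of the span of the cell features whose values at $x=(j,l)$ are $\theta_j$ and $\zeta_x$.

The event $\mathcal B=\{|\theta|^2\le2d\sigma_\theta^2,\ |\zeta|^2\le2D\sigma_\zeta^2\}$ has probability at least $1-2e^{-d/8}$. On it,

$$\|f_\theta\|^2\le2d^{1/\gamma-1}|\theta|^2\le\tfrac14d^{-2s/\gamma},\qquad\|f_\zeta\|^2\le2D^{1/\gamma-1}|\zeta|^2\le\tfrac14.$$

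On $\mathcal B$, take a unit vector $e_0$ orthogonal to the cell features. Define the feature of the point $0$ and the target by

$$K_0=f_\theta+f_\zeta+\sqrt{1-\|f_\theta+f_\zeta\|^2}\;e_0,\qquad f_{\mathcal H}=K_0-f_\theta.$$

For every cell $x=(j,l)$, we then have

$$K(0,0)=1,\qquad K(0,x)=\theta_j+\zeta_x,\qquad f_{\mathcal H}(x)=\zeta_x,\qquad|f_{\mathcal H}(0)|\le3/2.$$

Put all samples at cells in one block, and all samples at $0$ in the other.

*The assumptions hold on $\mathcal B$.* Write $C=C_1+\frac12K_0\otimes K_0$. The operator $C_1$ has $d$ eigenvalues equal to $(d^{-1/\gamma}+D^{-1/\gamma})/4$, and $f_\theta$ lies in their eigenspace. Its other $D-d$ nonzero eigenvalues equal $D^{-1/\gamma}/4$. The effective dimension is subadditive, so $\mathcal N(t)\le3t^{-\gamma}$.

If $C\succeq t\,u\otimes u$ for a unit vector $u$, then $\langle u,C^{-1}u\rangle\le1/t$. As $2s\le1$, Jensen's inequality gives $\|C^{-s}u\|\le t^{-s}$. Applying this to $K_0$ and to the direction of $f_\theta$ yields

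$$\|C^{-s}f_{\mathcal H}\|\le2^s+(4d^{1/\gamma})^s\cdot\tfrac12d^{-s/\gamma}\le3.$$

*Reduction to estimating $\theta$.* Fix a method, and clip its predictions at cells to $[-1,1]$. On $\mathcal B$, this cannot increase the risk. Outside $\mathcal B$, supply the same formulas for the kernel values, give the labels at $0$ mean zero, and predict zero wherever the method is undefined.

For each $j$, draw an independent uniform test cell $x_j^*$ in group $j$. Let $W_0$ consist of all sampled inputs, the labels at cells, the method's randomness and these test cells. Let $S$ be the set of selected cells together with the test cells.

The first block's kernel matrix does not involve $(\theta,\zeta)$. Hence $S$ is determined by $W_0$, and $|S|\le m+d\le2m$.

Put $W=(W_0,(K(0,x))_{x\in S})$, and let $Y_0$ be the labels at $0$. Every prediction $\hat f(x_j^*)$ is a function of $(W,Y_0)$. So is $\hat\theta_j=K(0,x_j^*)-\hat f(x_j^*)$, and

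$$\hat\theta_j-\theta_j=\zeta_{x_j^*}-\hat f(x_j^*).$$

Let $\Delta=d^{-1}\mathbb E|\hat\theta-\theta|^2$. The cells have total mass $1/2$. Bounding the contribution of $\mathcal B^c$ by Cauchy–Schwarz gives

$$\mathbb E[1_{\mathcal B}\mathcal R(\hat f)]\ge\tfrac12\Delta-ce^{-d/16}. \tag{28}$$

*A lower bound on $\Delta$.* Let $n_x$ be the number of samples at cell $x$. Given $W_0$, all $\theta_j$ and $\zeta_x$ are independent Gaussians, with precisions $\sigma_\theta^{-2}$ and $\sigma_\zeta^{-2}+n_x$. Given $W$, the $\theta_j$ are therefore independent Gaussians with precisions

$$\kappa_j=\sigma_\theta^{-2}+\sum_{x\in S\text{ in group }j}(\sigma_\zeta^{-2}+n_x).$$

By (F2), $\mathbb E\max_xn_x\le\log\sum_x\mathbb Ee^{n_x}\le\log D+N/D$. Consequently,

$$\bar\kappa:=\frac1d\,\mathbb E\sum_j\kappa_j\le16d^{2r/\gamma}+\frac{cm}dN^{\frac1{1+\gamma}}\le cd^{2r/\gamma}.$$

The labels $Y_0$ are at most $N$ unit-variance Gaussian observations of one number in $[-3/2,3/2]$. Their mean is sufficient for that number, so the Gaussian channel bound gives $I(\theta;Y_0\mid W)\le\frac12\log(1+3N)$.

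Write $\operatorname{Ent}$ for differential entropy. The Gaussian maximum-entropy bound and Jensen's inequality give

$$\frac d2\log(2\pi e\Delta)\ge\operatorname{Ent}(\theta\mid W,Y_0)\ge\frac d2\log\frac{2\pi e}{\bar\kappa}-\frac12\log(1+3N).$$

Thus $\Delta\ge(1+3N)^{-1/d}/\bar\kappa\ge c^{-1}d^{-2r/\gamma}$. By (28), for $N\ge n_0$ some $(\theta,\zeta)\in\mathcal B$ has expected excess risk at least $c^{-1}d^{-2r/\gamma}$. This is the middle term of (12). □

## References

Alaoui, A. E., and Mahoney, M. W. 2015. Fast randomized kernel ridge regression with statistical guarantees. In *NeurIPS*.

Alsulaimawi, Z. 2026. One-shot federated ridge regression: Exact recovery via sufficient statistic aggregation. arXiv:2601.08216.

Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Distributed adaptive sampling for kernel matrix approximation. In *AISTATS*.

Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7(3):331–368.

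Carratino, L.; Vigogna, S.; Calandriello, D.; and Rosasco, L. 2021. ParK: Sound and efficient kernel ridge regression by feature space partitions. In *NeurIPS*.

Cesa-Bianchi, N.; Mansour, Y.; and Shamir, O. 2015. On the complexity of learning with kernels. In *COLT*.

Cohen, M. B.; Musco, C.; and Musco, C. 2017. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24(141):1–39.

Lin, J., and Cevher, V. 2020. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *JMLR* 21.

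Minsker, S. 2017. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters* 127:111–119.

Moreno-Muñoz, P.; Artés-Rodríguez, A.; and Álvarez, M. A. 2020. Recyclable Gaussian processes. arXiv:2010.02554.

Rudi, A.; Camoriano, R.; and Rosasco, L. 2015. Less is more: Nyström computational regularization. In *NeurIPS*.

Rudi, A.; Carratino, L.; and Rosasco, L. 2017. FALKON: An optimal large scale kernel method. In *NeurIPS*.

Tandon, R.; Si, S.; Ravikumar, P.; and Dhillon, I. 2016. Kernel ridge regression via partitioning. arXiv:1608.01976.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4):389–434.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Yin, R.; Liu, Y.; Lu, L.; Wang, W.; and Meng, D. 2020. Divide-and-conquer learning with Nyström: Optimal rate and algorithm. In *AAAI*.

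Yin, R.; Liu, Y.; Wang, W.; and Meng, D. 2021. Distributed Nyström kernel learning with communications. In *ICML*, 12019–12028.

Zhang, Y.; Duchi, J. C.; and Wainwright, M. J. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16:3299–3340.
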